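# What Can We Ask Privately?

Claude

*Autonomous unpublished manuscript*

## Abstract

Automata, decision trees and monotone DNF formulas can be learned in polynomial time, under any distribution, by a learner that may ask a teacher to label points of its choice. The known algorithms build these *membership queries* out of their training examples. We ask whether such learning can be made differentially private. The answer depends on whether the teacher is trusted.

If the teacher may see the data and only the published results must be private, all three classes are efficiently learnable, even in the local model. If the queries must be private too, then, assuming one-way functions, the teacher is of no use: each class has an efficient private learner with queries only if it has one without them. In particular, if factoring is hard, no polynomial-time learner for automata has private queries. In this model, textbook concept classes therefore separate efficient private learning from efficient non-private learning. For local learners of decision trees with an untrusted teacher, we prove an unconditional and nearly tight quasi-polynomial lower bound.

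## 1 Introduction

Suppose a hospital can consult an outside expert, such as a proprietary model, that will classify any patient profile submitted to it. The hospital wants a classifier of its own that agrees with the expert on the population it serves. Its records can leak in two ways: through the classifier it publishes and through the questions it asks.

Kasiviswanathan, Lee, Nissim, Raskhodnikova and Smith [KLNRS08] began the systematic study of learning under differential privacy [DMNS06]. They observed that their parity learner and the private simulation of statistical queries [BDMN05] covered nearly every class then known to be efficiently learnable from random examples under arbitrary distributions. A second family of classical algorithms lies outside this account, because its members also make membership queries. These algorithms learn monotone DNF formulas [Val84], deterministic finite automata (DFAs) [Ang87], read-once formulas [AHK93] and decision trees [Bsh95]. None of the four classes is known to be efficiently learnable from examples alone.

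**Private Learning with a Teacher.** We give a private learner oracle access to the target concept. The oracle, or *teacher*, is fixed and does not depend on the database. With a *trusted* teacher, only the learner's output must be private. With an *untrusted* teacher, the queries count as part of the output.

If the distribution on examples were known and samplable, the learner could ignore its database. In distribution-free learning, however, the target may be interesting only on a tiny set, to which the examples are the only guide. The classical algorithms reach this set by taking a misclassified example and submitting variations of it. We ask whether an efficient learner can avoid showing its examples to the teacher.

### 1.1 Our Contributions

**(1) Efficient Learners with a Trusted Teacher.** DFAs, decision trees and monotone DNF formulas are learnable in polynomial time with pure differential privacy, even in the local model. The first two results hold for all Boolean functions of polynomial Hankel rank over $\mathbb Q$. With a trusted curator, polynomial rank over $\mathbb F_2$ suffices, which also covers sparse polynomials.

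**(2) Equivalence of an Untrusted Teacher and No Teacher.** Assume that one-way functions exist. Each of the four classes above is efficiently privately learnable with an untrusted teacher if and only if it is efficiently privately learnable with no teacher.

**(3) An Unconditional Separation for Local Learners.** With an untrusted teacher, locally learning decision trees with $d$ leaves on $d$ variables takes $d^{\Omega(\log d/\log\log d)}$ reports and queries in total, regardless of running time. The bound $d^{O(\log d)}$ is achievable with no teacher.

#### 1.1.1 Implications

**Privacy has a computational price for natural classes.** Kasiviswanathan et al. asked for a class that is efficiently learnable but has no efficient private learner. The published examples [BZ16, BCD24] are built out of cryptographic schemes and use strong assumptions. Result (2) shows that, with an untrusted teacher, DFAs are an example as soon as factoring is hard. The obstacle is purely computational, since the generic learner of [KLNRS08] needs polynomially many examples and no queries. We do not obtain a natural example in the model without queries.

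**Efficient learners must disclose their data.** The proof of (2) is a reconstruction attack. Unless the class is easy without a teacher, every efficient learner fails as follows on some instance: with constant probability, it asks a question from which the teacher can compute a long random tag carried by one individual.

**Trusting the teacher can matter more than trusting the curator.** Automata can be learned efficiently from individuals who consult the teacher in confidence and trust nobody else. If factoring is hard, they cannot be learned efficiently by a curator who holds all the records but must hide them from the teacher.

#### 1.1.2 Techniques

Angluin's algorithm stores prefixes and suffixes of counterexamples. Our learner (1) grows its own prefixes, one bit at a time. It uses the examples only as random suffixes on which to find linear dependencies among those prefixes. Over $\mathbb F_2$, finding a dependency is parity learning. Over $\mathbb Q$, we find one using statistical queries and lattice reduction.

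For (2), we would like to attach a signature to each example and make the target vanish on unsigned points, as Angluin and Kharitonov did [AK95]. Our classes are too weak to verify signatures. If they could, queries would not help non-private learners either. We let the target perform a few *secret spot checks* instead. The examples pass these checks and so do not reveal which ones were chosen. A non-private learner gets past them by copying an example. A private learner cannot copy a signature, and it is unlikely to pass by luck.

Decision trees are the difficult case, because each check multiplies the number of leaves. We need the chance of passing by luck to be an arbitrarily large inverse power of the size of the tree. Probabilistically checkable proofs (PCPs) with vanishing *amortized free bit complexity* [BGS98, Hås99] give exactly this tradeoff.

Result (3) replaces the signature by a word of a small code, hidden in a few random coordinates.

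#### 1.1.3 Classes of Private Learners with a Teacher

For decision trees with $d$ leaves, the picture is as follows.

| | Trusted teacher | Untrusted teacher |
|---|---|---|
| **Centralized** | polynomial time | polynomial time only if no teacher is needed (given one-way functions) |
| **Local** | polynomial time | $d^{\tilde\Theta(\log d)}$ reports and queries |

An untrusted teacher can help for other classes. For example, trees of logarithmic *depth* are learnable from queries alone [KM93], and hence with perfect privacy. We leave open whether functions of small rank over $\mathbb F_2$ are efficiently locally learnable with a trusted teacher.

### 1.2 Related Work

The closest model is private active learning [BaF13, BNS14]. Beimel, Nissim and Stemmer [BNS14] point out that label requests can leak information, and they define learners whose requests are private. Their learners ask for labels of database entries, and their concern is the number of labels. We know of no earlier treatment of private distribution-free learning with queries on arbitrary points. Instance hiding [AFK89] and covert learning [CK21] also conceal information while querying an oracle, but they do not protect a training sample.

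The best running time we know for privately learning size-$s$ decision trees without a teacher is $d^{O(\log s)}$, through decision lists [Blu92, Kea98, BuF26]. The rank approach to query learning is due to Beimel et al. [BBBKV00]. Comparing prefixes on random suffixes appears, for the uniform distribution, in [GKM10]. Our stretching step is modeled on the rescaling of Dunagan and Vempala [DV08]. Kaplan et al. [KMMST24] solve linear systems over any field with approximate privacy in the centralized model.

Dwork et al. [DNRRV09] used signatures to rule out efficient private synthetic data, and Ullman and Vadhan [UV11] combined signatures with PCPs. We borrow this combination. Their result concerns reproducing statistics of the data. We must exclude even one useful point among polynomially many adaptive attempts, using a test that is small compared with the number of attempts.

The PCP test in Section 4.3 is that of Samorodnitsky and Trevisan [ST00], analyzed as in [Hås01, HW03]. Appendix A follows the approach of Feige and Kilian [FK00]. We include these proofs because we need efficient extraction of a witness, which the usual statements omit. The argument in Section 5 is of the kind used for planted problems in [FGRVX17].

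## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $x_{>i}=x_{i+1}\cdots x_d$. The symbol $\log$ denotes the logarithm to base 2.

### 2.1 Differential Privacy

Two databases are *neighbors* if they differ in one entry. An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-private* if $\Pr[\mathcal A(z)\in S]\le e^\epsilon\Pr[\mathcal A(z')\in S]+\delta$ for all neighbors $z,z'$ and all sets $S$. It is *$\epsilon$-private* if $\delta=0$. We assume $\epsilon\le 1/2$ throughout. Running $\epsilon$-private algorithms on disjoint parts of a database is $\epsilon$-private, even if each is chosen after seeing the earlier outputs.

A *local randomizer* is a private algorithm for databases of size one. As in [KLNRS08], an algorithm is *$\epsilon$-local* if it reads entries only through local randomizers, and the privacy parameters spent on each entry sum to at most $\epsilon$. A *statistical query* (SQ) with tolerance $\tau$ returns the mean of a given $[-1,1]$-valued function of a random entry, up to an additive error $\tau$ [Kea98].

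**Theorem 2.1** ([KLNRS08], Theorems 3.4, 4.4, 5.7 and Lemma 5.8).

- *(a) For a finite class $\mathcal H$, an $\epsilon$-private algorithm finds, with probability $1-\beta$, a hypothesis whose error is within $\alpha$ of the best in $\mathcal H$. It uses $O(\log(|\mathcal H|/\beta)\max\{1/(\epsilon\alpha),1/\alpha^2\})$ examples, and is efficient when $\mathcal H$ is given as a list.*
- *(b) Parities have an efficient $\epsilon$-private PAC learner whose hypotheses are parities. It is private on all databases, including those that no parity fits.*
- *(c) An $\epsilon$-local algorithm can answer $t$ adaptive statistical queries of tolerance $\tau$, with probability $1-\beta$, from $O(t\log(t/\beta)/(\epsilon\tau)^2)$ i.i.d. entries. Each randomizer evaluates one query function and adds Laplace noise.*
- *(d) An $\epsilon$-local algorithm that calls $t$ randomizers on i.i.d. entries can be simulated, within statistical distance $\beta$, by an SQ algorithm making $O(t)$ queries in expectation, with tolerance $\Omega(\beta/t)$.*

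### 2.2 Preliminaries from Learning Theory

A concept is a function $c:\{0,1\}^d\to\{0,1\}$. The *size* of a DFA is its number of states, that of a DNF formula is its number of terms, and that of a tree or read-once formula is its number of leaves.

A *PAC learner* receives $d$, a size bound $s$, parameters $\alpha,\beta$, and a database of examples $(x_i,c(x_i))$. The $x_i$ are drawn independently from an arbitrary unknown distribution $\mathcal X$. With probability at least $1-\beta$, the learner must output a circuit $h$ with $\Pr_{x\sim\mathcal X}[h(x)\ne c(x)]\le\alpha$. A learner *with a teacher* also has an oracle for $c$. A learner is *efficient* if it always runs in time $\mathrm{poly}(d,s,1/\alpha,1/\epsilon,\log(1/\beta))$.

### 2.3 Signatures and PCPs

All cryptographic assumptions in this paper are against circuits of polynomial size.

**Theorem 2.2** ([Rom90]). *If one-way functions exist, there is a stateless signature scheme for $\lambda$-bit messages with the following properties. Honest signatures always verify. A circuit of size $\mathrm{poly}(\lambda)$, given the verification key and signatures on messages of its choice, signs a new message with only negligible probability.*

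We use the PCP theorem in its witness-preserving form.

**Theorem 2.3** ([ALMSS98]; see [BG08, UV11] for this form). *There are a constant $\gamma_0>0$ and polynomial-time algorithms that map:*

- *a circuit $\Phi$ to a CNF formula $\varphi$ with three distinct variables in each clause;*
- *each satisfying input of $\Phi$ to a satisfying assignment of $\varphi$;*
- *each assignment violating less than a $\gamma_0$ fraction of the clauses of $\varphi$ to a satisfying input of $\Phi$.*

## 3 Private Learning with a Teacher

Accuracy is required when the teacher and the examples agree with a concept in the class. Privacy is required for every teacher and every database.

**Definition 3.1** (Private Learning with a Teacher). A learner $\mathcal A$ is *private with a trusted teacher* if, for every Boolean function $f$, the output of $\mathcal A^f$ is $\epsilon$-private. It is *private with an untrusted teacher* if this holds for the output together with the list of queries.

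**Definition 3.2** (Local Learning with a Teacher). A learner $\mathcal A$ is *local with a trusted teacher* if $\mathcal A^f$ is $\epsilon$-local for every $f$. Both $\mathcal A$ and its randomizers may query $f$. It is *local with an untrusted teacher* if, in addition, each randomizer includes its queries in its output.

### 3.1 A Generic Learner for Functions of Small Rank

For $0\le i\le d$, let $H_i$ be the matrix with entries $c(uv)$, where $u\in\{0,1\}^i$ and $v\in\{0,1\}^{d-i}$. The *(Hankel) rank* of $c$ over a field $\mathbb F$ is $\max_i\mathrm{rank}_{\mathbb F}H_i$.

A DFA with $s$ states has rank at most $s$ over every field, since each $H_i$ has at most $s$ distinct rows. A conjunction has rank at most one. Hence a tree with $s$ leaves has rank at most $s$ over every field, and a polynomial over $\mathbb F_2$ with $s$ monomials has rank at most $s$ over $\mathbb F_2$.

**Theorem 3.3.** *With a trusted teacher, the concepts of rank at most $s$ over $\mathbb Q$ are efficiently locally learnable, and the concepts of rank at most $s$ over $\mathbb F_2$ are efficiently privately learnable.*

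The learner uses a subroutine that we call a *dependency finder*. It has access to a random vector $v\in\{0,1\}^m$ and receives a parameter $\gamma$. It is *correct* if it does one of the following:

- it returns a nonzero $a\in\mathbb F^m$ with $\Pr[\langle a,v\rangle\ne0]\le\gamma$; or
- it returns "independent", and the support of $v$ spans $\mathbb F^m$.

> **A learner for small rank, $\mathcal A_{\mathbb F}$**
>
> 1. Let $W_0$ contain only the empty string, and let $\gamma=\alpha/(2sd)$.
> 2. For $i=1,\dots,d$:
>    - (a) Set $W=\{wb: w\in W_{i-1},\ b\in\{0,1\}\}$.
>    - (b) While $W\neq\emptyset$, run the finder on $v(x)=(c(wx_{>i}))_{w\in W}$, where $x\sim\mathcal X$. If it returns "independent", leave the loop. Otherwise choose $w^*$ with $a_{w^*}\ne0$, record the formal relation $[w^*]=-\sum_{w\ne w^*}(a_w/a_{w^*})[w]$, and delete $w^*$ from $W$.
>    - (c) Set $W_i=W$. If $|W_i|>s$, halt and report failure.
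>    - (d) By back-substitution in the recorded relations, write $[wb]=\sum_{w'\in W_i}M_{i,b}(w,w')[w']$ for all $w\in W_{i-1}$ and $b\in\{0,1\}$.
> 3. Query $y_d=(c(w))_{w\in W_d}$. Output the hypothesis that equals 1 at $x$ exactly when $M_{1,x_1}\cdots M_{d,x_d}\,y_d\ne0$. Empty sums are zero.

**Lemma 3.4** (Utility of $\mathcal A_{\mathbb F}$). *The learner calls the finder at most $2sd$ times, always with $m\le2s$. If $c$ has rank at most $s$ and all calls are correct, the hypothesis has error at most $\alpha$.*

*Proof.* Each round starts with $|W|\le2s$, and each call either shrinks $W$ or ends the round. A correct answer "independent" implies that the rows of $H_i$ indexed by $W$ are linearly independent. So Step 2(c) never reports failure.

By a union bound, with probability at least $1-\alpha$ over $x$, every returned vector $a$ satisfies $\langle a,v(x)\rangle=0$. Fix such an $x$. Then every relation of round $i$ holds when $[w]$ is replaced by $c(wx_{>i})$. Put $y_i=(c(wx_{>i}))_{w\in W_i}$. The entry of $y_{i-1}$ at $w$ is $c(wx_ix_{>i})$, so $y_{i-1}=M_{i,x_i}y_i$. Therefore $c(x)=y_0=M_{1,x_1}\cdots M_{d,x_d}y_d$. ∎

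**Lemma 3.5** (A finder over $\mathbb F_2$). *There is an $\epsilon$-private finder over $\mathbb F_2$ that is correct with probability $1-\beta$ and uses $\mathrm{poly}(m,1/\gamma,1/\epsilon,\log(1/\beta))$ samples and time.*

*Proof.* For each $j\in[m]$, run the learner of Theorem 2.1(b) on fresh samples, with error $\gamma/4$, to predict $v_j$ from the other coordinates. Estimate the error of the resulting parity to within $\gamma/4$ on further fresh samples, using Theorem 2.1(c). If some estimate is at most $\gamma/2$, return the corresponding dependency. Otherwise return "independent". Each step gets failure probability $\beta/(2m)$.

Suppose no step fails. A returned dependency is then violated with probability at most $3\gamma/4$. If the support of $v$ does not span $\mathbb F_2^m$, some $v_j$ is exactly a parity of the other coordinates, and that $j$ passes. The steps use disjoint samples, so the finder is $\epsilon$-private. ∎

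Over $\mathbb Q$, statistical queries are enough. The next algorithm repeatedly stretches space in a direction that the data nearly avoid.

> **An SQ finder over $\mathbb Q$**
>
> 1. Set $G=I$, $\theta=\gamma/(9m)$ and $T=4m^2$.
> 2. Repeat $T$ times:
>    - (a) Let $P(v)=(Gv)(Gv)^\top/\|Gv\|^2$, with $P(0)=0$. Obtain a symmetric rational matrix $S$ whose entries are within $\theta/m$ of those of $\mathbb E\,P(v)$.
>    - (b) If $S-2\theta I$ is positive semidefinite, return "independent".
>    - (c) Find a rational $u$ with $u^\top Su<2\theta\|u\|^2$. Replace $G$ by $(I+uu^\top/\|u\|^2)\,G$.
> 3. Using the algorithm of [LLL82], find and return a nonzero $a\in\mathbb Z^m$ with $\|G^{-\top}a\|\le2^{m/4}(\det G)^{-1/m}$.

**Lemma 3.6** (A finder over $\mathbb Q$). *This finder is correct and runs in time $\mathrm{poly}(m,1/\gamma)$.*

*Proof.* The operator norm of $S-\mathbb E\,P(v)$ is at most $\theta$. If Step 2(b) returns, then $\mathbb E\,P(v)\succeq\theta I$. The vectors $Gv$ therefore span the space, and so do the vectors $v$.

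Otherwise Step 2(c) doubles $\det G$ and multiplies $\|Gv\|^2$ by $1+3u^\top P(v)u/\|u\|^2$. The natural logarithm of this factor is nonnegative and has mean at most $9\theta=\gamma/m$. By Markov's inequality, with probability at least $1-\gamma$ over $v$, the $T$ logarithms sum to at most $T/m=4m$. For such $v$, the final matrix satisfies $\|Gv\|^2\le me^{4m}$. Since $\det G=2^{4m^2}$,
$$\langle a,v\rangle^2\le\|G^{-\top}a\|^2\,\|Gv\|^2\le m\,2^{m/2}(e/4)^{4m}<m\,3^{-m}<1 .$$
The number $\langle a,v\rangle$ is an integer, so it is zero.

The entries of $S$ can be rounded to $O(\log(m/\gamma))$ bits. Symmetric Gaussian elimination then carries out Steps 2(b) and 2(c), and gives a vector $u$ of polynomial length. So $G$ has polynomial length, and Step 3 takes polynomial time. ∎

*Proof of Theorem 3.3.* Give each call to the finder its own part of the database and failure probability $\beta/(2sd)$. For any fixed oracle and earlier outputs, $v(x)$ is a fixed function of one example, computable with at most $2s$ queries. Over $\mathbb F_2$, each call is thus $\epsilon$-private by Lemma 3.5. Over $\mathbb Q$, a statistical query about $v$ is a statistical query about $x$ that a randomizer can evaluate with the teacher's help. Theorem 2.1(c) then makes the learner $\epsilon$-local.

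The remaining steps do not read the database. Step 2(d) solves a triangular system, so it takes polynomial time. Accuracy follows from Lemmas 3.4–3.6. ∎

### 3.2 Monotone DNF Formulas

Monotone DNF formulas can have exponential rank, but there is a direct algorithm. It uses the prefix search familiar from finding heavy hitters [BNST17].

**Proposition 3.7.** *Monotone DNF formulas are efficiently locally learnable with a trusted teacher.*

*Proof.* An individual with $c(x)=1$ scans her coordinates and turns off each one that can be turned off while keeping $c$ equal to 1. She reaches a minimal positive point $\mu(x)\le x$. There are at most $s$ such points.

Define the *weight* of a string $p$ as the probability that $c(x)=1$ and $\mu(x)$ begins with $p$. Start from the empty string. At each length, estimate the weights of both extensions of every retained string with tolerance $\alpha/(4s)$, and retain those with estimate at least $3\alpha/(4s)$. Retained strings have positive weight, so there are at most $s$ of each length. If there are more, report failure.

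Every minimal point of weight at least $\alpha/s$ is found. The disjunction of the terms given by the retained points implies $c$, and it misses probability mass at most $\alpha$. Theorem 2.1(c) makes the search local. ∎

## 4 Learning with an Untrusted Teacher

We now state the main result.

**Theorem 4.1.** *Assume that one-way functions exist. Let $\mathcal C$ be the class of DFAs, read-once formulas, decision trees or monotone DNF formulas.*

1. *$\mathcal C$ is efficiently privately learnable with an untrusted teacher if and only if it is efficiently privately learnable with no teacher.*
2. *Suppose $\mathcal C$ has an efficient learner with a teacher whose list of queries is $(\frac12,\frac1{100n})$-private on databases of size $n$. Then $\mathcal C$ is efficiently PAC learnable with no teacher. This holds even if the hypothesis is not private, and even if privacy is required only for databases labeled by the teacher's concept.*

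**Corollary 4.2.** *No efficient learner with a teacher has private queries, even in the sense of part 2:*

- *for DFAs or read-once formulas, if factoring Blum integers is hard;*
- *for monotone DNF formulas, if one-way functions exist and DNF formulas are not efficiently PAC learnable;*
- *for decision trees, if one-way functions exist and functions of $\log d$ out of $d$ variables are not PAC learnable in polynomial time.*

*Proof.* Hardness of factoring gives one-way functions, and it rules out efficient PAC learners for DFAs and Boolean formulas [KV94]. PAC learning of formulas reduces to the read-once case, and PAC learning of DNF reduces to the monotone case [KLPV87]. A function of $\log d$ variables has a tree with $d$ leaves. ∎

The last two hardness assumptions are standard; see [DS16] and [BFKL93].

### 4.1 Locks

A lock is a secret random test. It accepts encodings of witnesses, and it rejects any fixed string from which no witness can be extracted.

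**Definition 4.3** (Lock). A *lock* for a circuit $\Phi$, of length $\ell$ and error $\xi$, consists of a map $\mathrm{Enc}$ from satisfying inputs of $\Phi$ to $\{0,1\}^\ell$, a map $\mathrm{Dec}$ from $\{0,1\}^\ell$ to inputs of $\Phi$, and a random function $L:\{0,1\}^\ell\to\{0,1\}$, such that:

- (a) if $\Phi(w)=1$, then $\Pr_L[L(\mathrm{Enc}(w))=0]\le\xi$;
- (b) if $\Phi(\mathrm{Dec}(y))=0$, then $\Pr_L[L(y)=1]\le\xi$.

The maps $\mathrm{Enc}$ and $\mathrm{Dec}$ do not depend on $L$.

**Lemma 4.4** (Small Locks). *Fix an integer $K\ge1$. For every circuit $\Phi$ and sufficiently large $N\ge|\Phi|$, there are an integer $M$ with $N\le M\le\mathrm{poly}(N)$ and a lock for $\Phi$ of length at most $M$ and error at most $M^{-K}$. We can require either of the following:*

- *(i) every $L$ has a DFA and a read-once formula of size at most $M$;*
- *(ii) every $L$ has a decision tree of size at most $M$.*

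*Computing $M$, $\mathrm{Enc}$ and $\mathrm{Dec}$, and sampling $L$, take time $\mathrm{poly}(N)$. The polynomials may depend on $K$.*

*Proof of part (i).* Write the gate constraints of $\Phi$, and the condition that it accepts, as a CNF formula with $m$ clauses. A string $y$ consists of $mN$ blocks, each an assignment to this formula. $\mathrm{Enc}(w)$ repeats the assignment determined by $w$. $\mathrm{Dec}(y)$ returns the input part of a satisfying block, if there is one.

The function $L$ checks one independently chosen random clause in each block. It always accepts encodings. If no block is satisfying, it accepts with probability at most $(1-1/m)^{mN}\le e^{-N}$.

The function $L$ is a read-once formula. It also has a DFA with at most $M=2\ell+2$ states, which records the position and whether the current clause is satisfied so far. Finally, $e^{-N}\le M^{-K}$ for large $N$. ∎

Part (ii) is proved in Section 4.3. We first use the lemma.

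### 4.2 Removing the Teacher

Let $c\in\mathcal C$ have size at most $s$. We use lock (i) for DFAs and read-once formulas, and lock (ii) for the other two classes. For all classes except monotone DNF, define
$$c_L(y,x)=L(y)\wedge c(x).$$
Let the *default answer* to every query be 0, and write $\langle w,x\rangle$ for the point $(\mathrm{Enc}(w),x)$.

For monotone DNF we add variables $y'_1,\dots,y'_\ell$. Let $L^+(y,y')$ be the disjunction of the accepting paths of the tree $L$, with each literal $\neg y_i$ replaced by $y'_i$. Define
$$c_L(y,y',x)=\bigvee_{i}(y_i\wedge y'_i)\ \vee\ \big(L^+(y,y')\wedge c(x)\big).$$
Here the default answer is $\bigvee_i(y_i\wedge y'_i)$. The point $\langle w,x\rangle$ has $y=\mathrm{Enc}(w)$ and $y'$ equal to the complement of $y$.

In every case $c_L\in\mathcal C$. If $d,s\le M$, then $c_L$ has at most $3M$ variables and size at most $2M^2$. It has two further properties:

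- **(P1)** If $L(\mathrm{Enc}(w))=1$, then $c_L(\langle w,x\rangle)=c(x)$.
- **(P2)** On a query whose first part $y$ has $L(y)=0$, the concept $c_L$ equals the default answer.

To check (P2) for monotone DNF, note that if no $y_i\wedge y'_i$ holds, then $L^+(y,y')=1$ implies $L(y)=1$.

Let $\mathcal A$ be an efficient learner with a teacher. We run it with size bound $2M^2$, error $\alpha/20$ and failure probability $1/20$. When $M\ge\max\{2,d,s,1/\alpha,1/\epsilon\}$, its running time is at most $M^b$, for a constant $b$ that depends only on $\mathcal A$. In particular, $M^b$ bounds its number $n$ of examples and its number $Q$ of queries. We set $K=b+1$. In part 2 of the theorem, we take $\epsilon=1/2$.

> **A learner with no teacher, $\mathcal B$**
>
> 1. Let $\lambda=\lceil ds/(\alpha\epsilon)\rceil+\lambda_0$ for a large constant $\lambda_0$. Generate signature keys. Let $\Phi$ be the circuit that accepts the valid (message, signature) pairs.
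> 2. Obtain $M$ and $\mathrm{Enc}$ from Lemma 4.4, with $N=\max\{\lambda,|\Phi|\}$.
> 3. For $i=0,\dots,n$, draw a uniform *tag* $u_i\in\{0,1\}^\lambda$. Let $w_i$ consist of $u_i$ and a signature on it.
> 4. Given examples $(x_i,c(x_i))$ for $i\in[n]$, run $\mathcal A$ on the entries $(\langle w_i,x_i\rangle,c(x_i))$. Give the default answer to every query.
> 5. When $\mathcal A$ returns $h$, output $x\mapsto h(\langle w_0,x\rangle)$.

The learner $\mathcal B$ is efficient. It never samples $L$, which appears only in the analysis.

**Lemma 4.5** (Utility of $\mathcal B$). *Suppose the list of queries of $\mathcal A$ is $(\epsilon,\frac1{100n})$-private on databases labeled by the teacher's concept. Then $\mathcal B$ outputs a hypothesis of error at most $\alpha$ with probability at least $3/4$.*

*Proof.* We compare the run of $\mathcal A$ inside $\mathcal B$ with a *real run*. The real run uses the same keys, the same points $\langle w_i,x_i\rangle$ and the same coins. It samples $L$, labels the points by $c_L$, and answers queries by $c_L$. Call a query *valid* if its first part $y$ satisfies $\Phi(\mathrm{Dec}(y))=1$. Below, $o(1)$ tends to zero with $\lambda$, uniformly in the other parameters.

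**Claim 4.6.** *The real run makes a valid query with probability at most $1/100+o(1)$.*

We prove the claim afterwards. Given the keys, the run inside $\mathcal B$ is independent of $L$. Apply Definition 4.3 and a union bound. Except with probability $(n+1+Q)M^{-K}\le3/M$, the function $L$ accepts $\mathrm{Enc}(w_0),\dots,\mathrm{Enc}(w_n)$ and rejects every invalid query made inside $\mathcal B$.

Suppose this happens and the real run makes no valid query. By (P1), the two runs have the same database. If they agree up to some query, then that query is invalid, so $L$ rejects it. By (P2), it receives the same answer in both runs. By induction, the two runs return the same $h$.

For fixed keys and $L$, the real run is a legitimate execution of $\mathcal A$ on i.i.d. examples $\langle w,x\rangle$ labeled by $c_L$. With probability at least $19/20$, its hypothesis has error at most $\alpha/20$ on this distribution. The pair $w_0$ is a fresh sample. By Markov's inequality, with conditional probability at least $19/20$, the error with $w$ fixed to $w_0$ is at most $\alpha$. By (P1), this is the error of the output of $\mathcal B$ with respect to $c$.

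The total failure probability is at most $1/10+1/100+o(1)$. This is below $1/4$ for large $\lambda_0$. ∎

*Proof of Claim 4.6.* A valid query decodes to a correctly signed message $u$. There are two cases.

If $u\notin\{u_1,\dots,u_n\}$, it is a forgery. A forger can simulate the real run from the verification key and signatures on $u_1,\dots,u_n$, and can decode every query. It needs the parameters, the concept $c$, and the most favorable choice of the $x_i$ as advice. Its size is $\mathrm{poly}(\lambda)$, so this case has negligible probability.

Now fix $i$ and consider the event that some query decodes to $u_i$. Replace the $i$th entry by a fresh example, labeled by $c_L$. The queries made on this neighboring database are independent of $u_i$, so one of them decodes to $u_i$ with probability at most $Q2^{-\lambda}$. Apply privacy with the keys, $L$, $u_i$ and both databases fixed, and then average. In the real run, the event has probability at most $e^\epsilon Q2^{-\lambda}+1/(100n)$. Summing over $i$ gives $1/100+o(1)$. ∎

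**Lemma 4.7** (Privacy of $\mathcal B$). *If $\mathcal A$ is private with an untrusted teacher, then $\mathcal B$ is $\epsilon$-private.*

*Proof.* Fix the keys and signed tags, which are independent of the data. Step 4 maps neighboring databases to neighboring databases, and runs $\mathcal A$ with a fixed Boolean function as its oracle. Step 5 is post-processing. ∎

*Proof of Theorem 4.1.* A learner can ignore its teacher, which gives one direction of part 1. For the other direction and for part 2, run $\mathcal B$ with error $\alpha/2$ on $O(\log(1/\beta))$ disjoint samples. By Lemma 4.5, some output has error at most $\alpha/2$ with probability $1-\beta/2$. Select among the outputs on a fresh sample, using Theorem 2.1(a) with parameters $\alpha/2$ and $\beta/2$. In part 1, privacy follows from Lemma 4.7. ∎

*Remark:* For pure privacy, Claim 4.6 needs only that each query, viewed on its own, is $\epsilon$-private. Dividing the queries among teachers who do not communicate therefore does not evade Corollary 4.2.

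### 4.3 A Lock That Is a Small Decision Tree

It remains to prove Lemma 4.4(ii). The building block is a test whose error falls much faster than its size grows.

**Lemma 4.8.** *Fix an integer $t\ge5$. Every circuit $\Phi$ has a lock of length $\mathrm{poly}(|\Phi|)$ and error $2^{1-t^2}$ in which every $L$ is a decision tree with at most $8^t$ leaves. Encoding, decoding and sampling take polynomial time.*

*Proof of Lemma 4.4(ii).* Apply Lemma 4.8 with $t=6K+1$, and let $\ell_0$ be the resulting length. Put $k=\lceil\log\max\{N,\ell_0\}\rceil$ and $M=8^{tk}$. Then $N\le M\le\mathrm{poly}(N)$ and $k\ell_0\le M$.

Use $k$ blocks of length $\ell_0$. Encode a witness in every block. To decode, decode every block and return a satisfying input if one appears. Let $L$ apply an independent test to each block and accept if at least half of the tests accept. Running the trees in sequence gives a tree with at most $M$ leaves.

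For $L$ to err in either direction, at least half of the tests must err. This has probability at most
$$2^k\,2^{(1-t^2)k/2}=M^{-(t^2-3)/(6t)}\le M^{-K}.\qquad∎$$

To prove Lemma 4.8, let $\varphi$ be the formula given by Theorem 2.3, and let $r<R$ be constants. Let $\mathbf C=(C_1,\dots,C_R)$ be a tuple of independent uniform clauses of $\varphi$. We use the following terms.

- An *answer* to $\mathbf C$ is a tuple $a=(a_1,\dots,a_R)$, where $a_i$ is a satisfying assignment to the three variables of $C_i$. Different $a_i$ need not agree.
- A *probe* of length $j$ is a sequence $\kappa=((i_1,v_1),\dots,(i_j,v_j))$. The positions $i_l\in[R]$ are distinct and uniformly random, and $v_l$ is a uniform variable of $C_{i_l}$.
- The string $a|\kappa\in\{0,1\}^j$ lists the values $a_{i_l}(v_l)$.
- A *strategy* $F$ assigns to each $\mathbf C$ a random answer $F(\mathbf C)$.

**Claim 4.9.** *For every $\rho>0$ there are constants $r<R$ and a polynomial-time algorithm that maps $\varphi$ and the probability table of a strategy $F$ to a list of assignments, with the following property. Suppose some randomized function $G$ satisfies $\Pr[F(\mathbf C)|\kappa=G(\kappa)]\ge\rho$ for a probe $\kappa$ of length $r$, where $F$ and $G$ use independent coins. Then some listed assignment violates less than a $\gamma_0$ fraction of the clauses.*

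The claim is proved in Appendix A.

*Proof of Lemma 4.8.* Let $\eta=2^{-2t^2}$, and take $r,R$ from Claim 4.9 with $\rho=4\eta^2$. We write bits as $\pm1$.

A string $y$ consists of two kinds of tables. For each probe $\kappa$ of length $r$, it has a table $A_\kappa$ with one bit for each function $f:\{0,1\}^r\to\{\pm1\}$. For each tuple $\mathbf C$, it has a table $B_{\mathbf C}$ with one bit for each $\pm1$-valued function $g$ on the answers to $\mathbf C$. We store only one bit for each pair $\{g,-g\}$, so that $B_{\mathbf C}(-g)=-B_{\mathbf C}(g)$ always holds. Since $r$ and $R$ are constants, $y$ has polynomial length.

A witness gives a satisfying assignment of $\varphi$. This assignment induces a string $\sigma_\kappa\in\{0,1\}^r$ for each probe and an answer $a_{\mathbf C}$ for each tuple. The encoder sets $A_\kappa(f)=f(\sigma_\kappa)$ and $B_{\mathbf C}(g)=g(a_{\mathbf C})$.

> **The test $L$**
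>
> 1. Draw a probe $\kappa$ of length $r$. Draw $\mathbf C^1,\dots,\mathbf C^t$ independently from the distribution of $\mathbf C$ given $\kappa$.
> 2. For $i,j\in[t]$, draw a uniform function $f_i$ on $\{0,1\}^r$ and a uniform function $g_j$ on the answers to $\mathbf C^j$. Draw $\mu_{ij}$ on the answers to $\mathbf C^j$, with independent values that equal $-1$ with probability $\eta$.
> 3. Set $h_{ij}(a)=f_i(a|\kappa)\,g_j(a)\,\mu_{ij}(a)$.
> 4. Accept if $X_{ij}:=A_\kappa(f_i)\,B_{\mathbf C^j}(g_j)\,B_{\mathbf C^j}(h_{ij})$ equals 1 for all $i,j\in[t]$.

*Size.* Fix the random choices. A tree first reads the $2t$ bits $A_\kappa(f_i)$ and $B_{\mathbf C^j}(g_j)$. These determine the only acceptable values of the other $t^2$ bits. The tree reads those in turn and stops at the first mismatch. It has at most $4^t(t^2+1)\le8^t$ leaves.

*Property (a).* On an encoding, $X_{ij}=\mu_{ij}(a_{\mathbf C^j})$. The test rejects with probability at most $t^2\eta\le2^{-t^2}$.

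*The decoder.* Expand $B_{\mathbf C}(g)=\sum_Y\hat B_{\mathbf C}(Y)\prod_{a\in Y}g(a)$, where $Y$ ranges over sets of answers. The squared coefficients sum to 1. They vanish for even $|Y|$, because $B_{\mathbf C}$ is odd. Let $F(\mathbf C)$ choose $Y$ with probability $\hat B_{\mathbf C}(Y)^2$ and output a uniform element of $Y$.

The decoder computes the table of $F$ and obtains the list of Claim 4.9. It applies the last map of Theorem 2.3 to each listed assignment, and returns a satisfying input of $\Phi$ if it finds one.

*Property (b).* Suppose $y$ is accepted with probability greater than $2^{1-t^2}$. We show that the decoder succeeds. The acceptance probability equals
$$2^{-t^2}\sum_{S\subseteq[t]^2}\mathbb E\prod_{(i,j)\in S}X_{ij}.$$
Hence some nonempty $S$ has expectation greater than $2^{-t^2}=\sqrt\eta$. After renumbering, $(1,1)\in S$.

Let $\omega$ consist of $\kappa$, the functions $f_2,\dots,f_t$, and all $\mathbf C^j,g_j,\mu_{ij}$ with $j\ge2$. Given $\kappa$, the tuple $\mathbf C^1$ is independent of $\omega$. Write $B=B_{\mathbf C^1}$. The product over $S$ factors as $U(f_1)\,V(g_1)\,B(h_{11})$, where:

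- $U$ collects $A_\kappa(f_1)$ and the factors $X_{ij}$ with $j\ge2$. The function $U$ is determined by $\omega$.
- $V$ collects $B(g_1)$ and the factors $X_{i1}$ with $i\ge2$. The function $V$ does not depend on $f_1$ or $\mu_{11}$.

Both functions take values $\pm1$. Let $Y_\kappa$ be the set of strings that equal $a|\kappa$ for an odd number of $a\in Y$. Averaging the product over $f_1$, $g_1$ and $\mu_{11}$ gives
$$\sum_Y\hat U(Y_\kappa)\,\hat V(Y)\,\hat B(Y)\,(1-2\eta)^{|Y|}.$$
Apply the Cauchy–Schwarz inequality with $\sum_Y\hat V(Y)^2=1$, and then Jensen's inequality. Since $(1-2\eta)^{2|Y|}\le1/(4\eta|Y|)$, we obtain
$$\mathbb E\sum_{|Y|\text{ odd}}\frac{\hat U(Y_\kappa)^2\,\hat B(Y)^2}{|Y|}\ \ge\ 4\eta^2=\rho.\tag{1}$$

Let $G(\kappa)$ sample the rest of $\omega$, choose a set $Z$ with probability $\hat U(Z)^2$, and output its first element (or anything, if $Z$ is empty). When $|Y|$ is odd, $Y_\kappa$ is nonempty, and each of its elements has a preimage in $Y$. So if $F$ chooses $Y$ and $G$ chooses $Y_\kappa$, they agree with probability at least $1/|Y|$.

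By (1), $\Pr[F(\mathbf C^1)|\kappa=G(\kappa)]\ge\rho$. Claim 4.9 and Theorem 2.3 now show that the decoder finds a satisfying input. ∎

## 5 Local Protocols with an Untrusted Teacher

In the local model, no cryptographic assumption is needed.

**Theorem 5.1.** *Consider a local learner with an untrusted teacher for decision trees with $d$ leaves on $\{0,1\}^d$, with $\alpha=\beta=1/4$. If it makes at most $t$ randomizer calls and at most $t$ membership queries, then $t\ge d^{\Omega(\log d/\log\log d)}$.*

*Proof.* Let $d$ be large, and put
$$k=\lceil\log^2d\rceil,\qquad r=\lfloor\tfrac12\log d\rfloor,\qquad q=\lfloor r/\log k\rfloor,\qquad\Lambda=(d/k)^q .$$
Then $\Lambda=d^{\Omega(\log d/\log\log d)}$ and $\Lambda\le d^r\le2^{k-r}$.

Choose $k$ vectors in $\mathbb F_2^r$ so that any $q$ of them are independent. This can be done greedily, since each new vector must avoid at most $k^{q-1}<2^r$ sums. Let $V\subseteq\mathbb F_2^k$ be the row space of the matrix with these columns. Then $|V|\le2^r$, and every nonzero vector of $V^\perp$ has weight greater than $q$.

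Draw a uniform sequence $J$ of $k$ distinct coordinates and a uniform $a\in\mathbb F_2^k$. Let $c(x)=1$ exactly when $x_J\in V+a$. A tree can read $x_J$ in order and stop once no word of $V+a$ fits. It has at most $k2^r+1\le d$ leaves. Each fixed $x$ is positive with probability at most $2^{r-k}\le1/\Lambda$, and the same bound holds for the fraction of positive points.

Let $\mathcal X$ be the equal mixture of the uniform distributions on $c^{-1}(1)$ and on $\{0,1\}^d$. Let $\mathcal D_c$ be the resulting distribution on labeled examples. Let $\mathcal D_0$ be uniform on $\{0,1\}^d\times\{0,1\}$.

**Claim 5.2.** *For every fixed $g$ with values in $[-1,1]$, we have $\mathbb E_c\big[(\mathbb E_{\mathcal D_c}g-\mathbb E_{\mathcal D_0}g)^2\big]\le1/\Lambda$.*

We prove the claim afterwards. Let $\mathcal A_0$ run the learner with every membership query answered by 0, and output the queries and the hypothesis. Because the teacher is untrusted, $\mathcal A_0$ is an ordinary $\epsilon$-local algorithm. Call its output *useful* if some query is positive for $c$ or the hypothesis has error at most $1/4$. The real learner behaves like $\mathcal A_0$ until its first positive query. So the output of $\mathcal A_0$ on samples from $\mathcal D_c$ is useful with probability at least $3/4$.

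By Theorem 2.1(d) and Markov's inequality, an SQ algorithm simulates $\mathcal A_0$ within distance $1/10$, using at most $O(t)$ queries of tolerance $\Omega(1/t)$. Answer each of these by its mean under $\mathcal D_0$. The statistical queries and the output are then independent of $c$. By Claim 5.2, all answers are within tolerance for $\mathcal D_c$, except with probability $O(t^3/\Lambda)$.

An output that is independent of $c$ contains a positive query with probability at most $t/\Lambda$. Its hypothesis has error exactly $1/2$ under $\mathcal D_0$. By Claim 5.2, that hypothesis has error at most $1/4$ under $\mathcal D_c$ with probability at most $16/\Lambda$. Hence $3/4\le1/10+O(t^3/\Lambda)$, and $t=\Omega(\Lambda^{1/3})$. ∎

*Proof of Claim 5.2.* Let $\hat g$ be the Fourier transform of $g(\cdot,1)$. For $\chi\in\mathbb F_2^k$, let $J(\chi)$ be the set of coordinates of $J$ selected by $\chi$. The mean of $g(\cdot,1)$ on $c^{-1}(1)$, minus its mean on the cube, is
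$$Z=\sum_{\chi\in V^\perp\setminus\{0\}}\hat g(J(\chi))\,(-1)^{\chi\cdot a}.$$
Averaging first over $a$ and then over $J$ gives
$$\mathbb E Z^2\le\sum_{|S|>q}\hat g(S)^2\Pr[S\subseteq J]\le(k/d)^q=1/\Lambda .$$
The difference in the claim equals $Z/2$ plus half the mean of $g(x,c(x))-g(x,0)$ over uniform $x$. The second term has absolute value at most $1/\Lambda$. So the second moment is at most $1/(2\Lambda)+2/\Lambda^2\le1/\Lambda$. ∎

*Remark:* A tree with $d$ leaves is a decision list over conjunctions of at most $\log d$ literals [Blu92], and decision lists are SQ learnable [Kea98]. So $d^{O(\log d)}$ reports suffice with no teacher, for constant $\epsilon$. Theorem 5.1 is thus tight up to the $\log\log d$ factor in the exponent. With a trusted teacher, polynomially many reports suffice by Theorem 3.3.

## Appendix A: Repetition with Extraction

*Proof of Claim 4.9.* Given a probe $\kappa$, the clauses of $\mathbf C$ are independent. The clause at a probed position is uniform among those containing the probed variable. The other clauses are uniform.

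**The list.** Fix a probe $\kappa$ of length $j<r$, a string $\sigma\in\{0,1\}^j$ and an unprobed position $i$. Let $W$ be the event $F(\mathbf C)|\kappa=\sigma$. With all probabilities conditioned on $\kappa$, define
$$p=\Pr[W],\qquad q_i(C)=\Pr[W\mid C_i=C],$$
$$p_i(v,b)=\Pr[\,W\text{ and }F(\mathbf C)_i(v)=b\mid C_i\text{ contains }v\,].$$
For each triple $(\kappa,\sigma,i)$, list the assignment that gives each variable $v$ a value $b$ maximizing $p_i(v,b)$. For constant $r$ and $R$, the list can be computed in polynomial time by enumeration.

Suppose that every listed assignment violates at least a $\gamma_0$ fraction of the clauses. We show that no $G$ achieves agreement $\rho$. For a random probe of length $j$, let
$$c_j=\mathbb E_\kappa\sum_{\sigma}\Pr\big[F(\mathbf C)|\kappa=\sigma\ \big|\ \kappa\big]^2 .$$
Then $c_0=1$. Let $i$ be a uniform unprobed position, and let $v$ be a uniform variable of a uniform clause. Extending the probe by $(i,v)$ shows that
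$$c_{j+1}=\mathbb E_\kappa\sum_\sigma\mathbb E_{i}\,\mathbb E_v\sum_bp_i(v,b)^2.\tag{2}$$

**One step.** Fix $(\kappa,\sigma,i)$, and let $a^*$ be its listed assignment. Put
$$\Delta_i=\mathbb E_C|q_i(C)-p|,\qquad p_i(v)=p_i(v,0)+p_i(v,1),\qquad m(v)=\max_bp_i(v,b).$$
The number $p_i(v)$ is the average of $q_i(C)$ over the clauses containing $v$. So $\mathbb E_v\,p_i(v)=p$ and $\mathbb E_v|p_i(v)-p|\le\Delta_i$.

The probability that $W$ occurs and $a^*$ violates $C_i$ is at least $\gamma_0p-\Delta_i$. In that event, $F(\mathbf C)_i$ satisfies $C_i$, so it differs from $a^*$ on at least one of the three variables. Hence
$$p-\mathbb E_v\,m(v)\ge(\gamma_0p-\Delta_i)/3 .$$
Since $m(v)\le1$, it follows that
$$\mathbb E_v\sum_bp_i(v,b)^2\le\mathbb E_v[p_i(v)m(v)]\le p\,\mathbb E_v\,m(v)+\Delta_i\le(1-\gamma_0/3)p^2+2\Delta_i.\tag{3}$$

For an unprobed position $i$, the function $q_i(C_i)-p$ is the projection of the indicator of $W$ onto the mean-zero functions of $C_i$. These spaces are mutually orthogonal. So $\sum_i\Delta_i^2\le1$, and $\mathbb E_i\Delta_i\le(R-r)^{-1/2}$. Substituting (3) into (2) gives
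$$c_{j+1}\le(1-\gamma_0/3)\,c_j+2^{j+1}(R-r)^{-1/2}.$$

**Conclusion.** Iterating, we get $c_r\le(1-\gamma_0/3)^r+2^{r+1}(R-r)^{-1/2}$. Choose first $r$ and then $R$ so that this bound is less than $\rho^2$. For every $G$,
$$\Pr[F(\mathbf C)|\kappa=G(\kappa)]\le\mathbb E_\kappa\max_\sigma\Pr\big[F(\mathbf C)|\kappa=\sigma\ \big|\ \kappa\big]\le\sqrt{c_r}<\rho .$$
This proves the claim. ∎
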